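# A Necessary and Sufficient Condition for Fast Rates under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central condition and stochastic mixability guarantee fast rates for small models, but they do not determine the optimal rate of a given decision problem. Metric entropy determines it for well-specified models and fails to do so for misspecified ones. We introduce the *pair condition*, an explicit exponential-moment inequality that involves two data distributions at a time. It applies to log loss, squared loss with known design, and other strongly proper mixable losses. For these losses, and any class of distributions with bounded likelihood ratios, we prove that the minimax excess risk is $O(n^{-\alpha})$ if and only if the pair condition holds with slack $O(n^{-\alpha})$. The fast rate $\alpha=1$ is included and no logarithm is lost. Neither the model nor the class of distributions has to be convex, compact or of finite entropy. In Gaussian white noise, a related formula determines the minimax online regret up to a factor of two in the horizon. The proofs use complex analysis to show that the second moment method, usually a tool for lower bounds only, has a general converse.

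**Keywords:** fast rates, central condition, misspecification, minimax risk, second moment method

## 1. Introduction

Two classical theorems say exactly when learning can be fast. In prediction with expert advice, constant regret is possible if and only if the loss is mixable (Vovk, 1998). In well-specified density estimation with bounded likelihood ratios, the minimax rate is determined by the local metric entropy of the model (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999).

Statistical learning lies between these settings. The data come from a distribution in a class $\mathcal P$, and the learner competes with a model $\mathcal F$ that may be unrelated to $\mathcal P$. Van Erven, Grünwald, Mehta, Reid and Williamson (2015) unified most known sufficient conditions for fast rates in this setting through the *central condition* and *stochastic mixability*. Their stated goal was a characterization like Vovk's. They left open when the resulting rates are optimal, and whether the failure of a condition rules out the corresponding rate.

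Later work extended the upper bounds to unbounded losses (Grünwald and Mehta, 2020) and to large nonconvex models (Liang et al., 2015; Mendelson, 2019). Matching lower bounds typically concern the hardest model of a given size (Audibert, 2009), or regimes in which misspecification does not change the rate. For squared loss, Rakhlin et al. (2017) showed that entropy $\epsilon^{-p}$ with $p<2$ is such a regime, and that larger models can behave differently. For log loss, Feder and Polyanskiy (2021) express the misspecified minimax regret through the mutual information of the whole sample, which remains to be evaluated. To our knowledge, no counterpart of the entropy theorem was known for an arbitrary pair $(\mathcal P,\mathcal F)$.

We prove such a theorem under the same bounded likelihood ratio assumption as the classical one.

### 1.1 The Main Results and Why They Matter

- **A characterization of rates (Theorem 2.3).** For strongly proper losses that satisfy the central condition, the pair condition is necessary and sufficient for every polynomial rate, including $1/n$. *Interest:* the theorem concerns the given $\mathcal P$ and $\mathcal F$. The condition involves only excess risks and the integrals $\int pp'/q$. It contains no estimator and no integral over samples.

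- **Sharp constants online (Theorem 6.1).** In white noise, an explicit two-point quantity lies between the minimax average regrets at horizons $2T$ and $T$. *Interest:* this decides which oracle inequalities with leading constant one are attainable, up to a factor of two in the horizon.

- **A converse to the second moment method (Theorem 4.1 and Corollary 4.2).** A large $\chi^2$-divergence between a mixture and a null distribution does not imply that the two can be told apart. We show that it does imply this when it holds for *every* mixture over the alternatives. *Interest:* this produces the learners above. It also shows that Ingster's method determines the sample complexity of every Gaussian signal detection problem up to a constant factor.

- **Entropy is not enough (Section 7).** Two problems whose models have entropy of the same order can have bounded regret and regret of order at least $\sqrt T$, respectively. *Interest:* the pair condition detects structure that the growth of covering numbers does not.

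## 2. Setting and Overview of Results

### 2.1 Decision Problems and Minimax Rates

A decision problem $(\ell,\mathcal P,\mathcal F,\mathcal F_{\rm d})$ consists of a loss $\ell_f(z)$, a class $\mathcal P$ of distributions, a model $\mathcal F$ and a decision set $\mathcal F_{\rm d}\supseteq\mathcal F$. The risk is $R(P,f)=\mathbf E_{Z\sim P}\,\ell_f(Z)$. The benchmark
$$b(P)=\inf_{f\in\mathcal F}R(P,f)$$
is assumed finite. The minimax excess risk is
$$V_n=\inf_{\hat f}\sup_{P\in\mathcal P}\big\{\mathbf E\,R(P,\hat f)-b(P)\big\},$$
where $\hat f\in\mathcal F_{\rm d}$ is a possibly randomized function of $n$ independent observations from $P$. The sequence $V_n$ is nonincreasing and may be negative.

Let $\mathcal Q$ be the set of finite mixtures of elements of $\mathcal P$. Lower-case letters denote densities, and $\chi^2(P\|Q)=\int p^2/q-1$. All priors are finitely supported.

**Assumption A (bounded ratios).** There is $A\ge1$ such that $p\le Ap'$ for all $P,P'\in\mathcal P$. Every $Q\in\mathcal Q$ has a Bayes act $f_Q$ minimizing $R(Q,\cdot)$ over $\mathcal F_{\rm d}$, and the losses $\ell_{f_Q}$ are uniformly bounded.

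The ratio bound extends from $\mathcal P$ to $\mathcal Q$ by averaging.

**Assumption B (central condition for Bayes acts).** There is $\eta_0>0$ such that
$$\mathbf E_{Z\sim Q}\,e^{\eta_0(\ell_{f_Q}(Z)-\ell_{f_{Q'}}(Z))}\le1\qquad\text{for all }Q,Q'\in\mathcal Q .$$
We say that B holds *up to $\delta$* if the right side is replaced by $e^{\eta_0\delta}$.

**Assumption C (strong properness).** There is $\kappa>0$ such that
$$R(Q',f_Q)-R(Q',f_{Q'})\ge\kappa\,\chi^2(Q'\|Q)\qquad\text{for all }Q,Q'\in\mathcal Q .$$

None of these assumptions involves the model $\mathcal F$. Assumption B holds for every mixable loss (Van Erven et al., 2015, Sections 3 and 4).

**Example 2.1 (log loss and squared loss).**

(i) Let $\ell_f=-\log f$, let $\mathcal F_{\rm d}$ be the set of all densities with respect to a fixed member of $\mathcal P$, and let $\mathcal P$ satisfy the ratio bound. Then $f_Q=q$ and B holds with $\eta_0=1$. Since $x\log x-x+1\ge(x-1)^2/(2A)$ on $[0,A]$, C holds with $\kappa=1/(2A)$. The same applies to conditional density estimation when all $P\in\mathcal P$ share a design distribution.

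(ii) Let $\ell_f(x,y)=(y-f(x))^2$, with all predictors allowed. Fix a design distribution $\nu$ and any set $\Theta$ of functions bounded by $1/2$. Let $\mathcal P$ consist of the distributions with $X\sim\nu$, $Y\in\{-1,1\}$ and regression function in $\Theta$. Then $A=3$, and B holds with $\eta_0=1/2$ by Hoeffding's lemma. For regression functions $\theta$ and $g$, the $\chi^2$-divergence is $\int(\theta-g)^2/(1-g^2)\,d\nu$, so C holds with $\kappa=3/4$. Allowing all label distributions on $[-1,1]$ leaves $V_n$ unchanged, because the learner can round labels to $\pm1$ without bias.

### 2.2 Main Concept: The Pair Condition

Think of $Q\in\mathcal Q$ as a candidate explanation of the data. For $P,P'\in\mathcal P$ put
$$\Delta(P,Q)=R(P,f_Q)-b(P),\qquad \rho_Q(P,P')=\int\frac{pp'}{q}.$$
The first quantity is the excess risk of acting on $Q$ when $P$ is true. The second measures how far $P$ and $P'$ deviate from $Q$ in the same direction.

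**Definition 2.2 (pair condition).** Let $\eta>0$ and $\varepsilon\in\mathbb R$. The *$\eta$-pair condition holds up to $\varepsilon$ at sample size $n$* if, for all $Q\in\mathcal Q$ and all priors $\mu$ on $\mathcal P$,
$$\mathbf E_{P,P'\sim\mu}\Big[\rho_Q(P,P')^n\;e^{-\eta n(\Delta(P,Q)+\Delta(P',Q))}\Big]\ \ge\ e^{-2\eta n\varepsilon},\tag{1}$$
where $P$ and $P'$ are independent. We write $\varepsilon_n(\eta)$ for the smallest such $\varepsilon$.

To interpret (1), recall that $\mathbf E\,\rho_Q(P,P')^n$ is one plus the $\chi^2$-divergence between the mixture $\mathbf E_\mu P^n$ and $Q^n$. So the condition says that a prior under which $Q$ is a costly mistake must be far from $Q$ in the second moment sense.

Call a positive nonincreasing sequence $r_n$ a *regular rate* if $r_n\le Dr_{2n}$ for some constant $D$. Examples are $n^{-\alpha}$ for every $\alpha>0$.

**Theorem 2.3 (characterization).** *Suppose that Assumptions A, B and C hold, and let $r_n$ be a regular rate. The following are equivalent:*

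1. *$V_n\le Cr_n$ for some $C$ and all $n$.*
2. *For some $\eta>0$, $\varepsilon_n(\eta)\le Cr_n$ for some $C$ and all $n$.*
3. *The same holds for every $0<\eta\le\eta_0/4$.*

*In particular, the problem allows fast rates if and only if the pair condition holds up to $O(1/n)$.*

This follows from finite-sample bounds, part of which hold for every bounded loss.

**Theorem 2.4 (finite-sample bounds).** *Suppose that Assumption A holds, and let $n\ge1$.*

*(a) If B holds up to $\delta$ and $\eta\le\eta_0/4$, then $\varepsilon_n(\eta)\le V_{\lfloor n/2\rfloor}+\delta$.*

*(b) Let $\eta>0$, $\varepsilon\ge\varepsilon_n(\eta)+e^{-n}/(2\eta)$ and $m=\lceil6An\rceil$. For all integers $k\ge1$,*
$$V_{km}\le\varepsilon+\frac{A^2}{2\eta k}.\tag{2}$$
*If C also holds, then for all integers $t\ge0$,*
$$V_{t+km}\le\varepsilon+e^{-2\eta\kappa k}\,(V_t-\varepsilon)_+ .\tag{3}$$

The proof uses only that $b$ is finite and bounded below. The theorem therefore also applies to penalized benchmarks $\inf_f\{R(P,f)+\mathrm{pen}(f)\}$, that is, to oracle inequalities.

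### 2.3 Relation to Earlier Techniques

Lower bounds based on $\mathbf E\,\rho_Q^n$ are standard in nonparametric testing (Ingster and Suslina, 2003). Part (a) combines that argument with the e-variable supplied by the central condition; see Grünwald et al. (2024) for e-variables. The main contribution is the converse, part (b).

Haussler and Opper (1997) bounded mutual information by Laplace transforms of pairwise distances. Their upper and lower bounds use different multiples of the distance. This is harmless for well-specified models, but not when a large approximation error has to be subtracted.

That a procedure for refuting wrong candidates can be boosted into a learner is an idea of Vadhan (2017) and Kothari and Livni (2018), who obtained polynomial equivalences for classification. Our complex Gaussian identities are those of the Bargmann (1961) space. The comparison of experiments in Section 4.3 is in the spirit of the $\chi^2$ criterion for less noisy channels (Makur and Polyanskiy, 2018).

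### 2.4 Plan of the Paper

Section 3 proves necessity. Section 4 develops the converse to the second moment method, and Section 5 uses it to prove sufficiency. Section 6 treats online regret and Section 7 gives examples.

We use one standard fact, proved in Appendix A. For a prior $\mu$, let $\bar P_t\in\mathcal Q$ be the posterior mean of $P$ after $t$ observations. The Bayes excess risk
$$\mathcal E_\mu(t)=\mathbf E\,R(\bar P_t,f_{\bar P_t})-\mathbf E_\mu b(P)$$
is nonincreasing in $t$.

**Lemma 2.5.** *Under Assumption A, $V_n=\sup_\mu\mathcal E_\mu(n)$. This value is approached by learners that randomize among Bayes acts.*

## 3. Fast Rates Imply the Pair Condition

A good learner provides evidence against every costly candidate $Q$, because it outperforms $f_Q$ on fresh data. The central condition ensures that such evidence is unlikely when $Q$ is true.

**Proof of Theorem 2.4(a).** Let $n_1=\lfloor n/2\rfloor$ and $v>V_{n_1}$. By Lemma 2.5 there is a learner $\hat f$, based on $Z_1,\dots,Z_{n_1}$, that outputs Bayes acts and has excess risk at most $v$ on all of $\mathcal P$. Fix $Q$, put $\lambda=2\eta n/(n-n_1)\le\eta_0$, and define
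$$S=\exp\Big\{\lambda\sum_{t=n_1+1}^{n}\big(\ell_{f_Q}(Z_t)-\ell_{\hat f}(Z_t)-\delta\big)\Big\}.$$
By Jensen's inequality, Assumption B also holds with $\lambda$ in place of $\eta_0$. Conditioning on $\hat f$ therefore gives $\mathbf E_QS\le1$. Under $P\in\mathcal P$,
$$\mathbf E_P\log S\ge2\eta n\,(\Delta(P,Q)-v-\delta).$$

Let $w(P)=e^{-\eta n(\Delta(P,Q)-v-\delta)}$. Jensen's inequality gives $w(P)\,\mathbf E_P\sqrt S\ge1$. With $L_P=dP^n/dQ^n$, averaging over $\mu$ and applying Cauchy–Schwarz yields
$$1\le\Big(\mathbf E_Q\big[\sqrt S\;\mathbf E_\mu w(P)L_P\big]\Big)^2\le\mathbf E_Q\big(\mathbf E_\mu w(P)L_P\big)^2=\mathbf E_{P,P'\sim\mu}\big[w(P)w(P')\rho_Q(P,P')^n\big].$$
This is (1) with $\varepsilon=v+\delta$. Let $v\downarrow V_{n_1}$. ∎

## 4. From Second Moments to Information

To reverse this argument we must reverse its use of Jensen's inequality. Duality turns (1) into a statistic with a large mean under every $P$, whereas we need a large mean *logarithm*. For real random variables there is no such implication. For holomorphic functions there is one, since $\log|G|$ is subharmonic.

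### 4.1 Adding Imaginary Noise

Let $W,W'$ be independent standard Gaussian vectors in $\mathbb R^d$. For $T>0$ put $\xi=(W+iW')/\sqrt{2T}$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. For $a,a'\in\mathbb R^d$,
$$\mathbf E\Big[e^{T\langle a,\xi\rangle}\,\overline{e^{T\langle a',\xi\rangle}}\Big]=e^{\frac T4(\|a+a'\|^2-\|a-a'\|^2)}=e^{T\langle a,a'\rangle}.\tag{4}$$

Given a prior on $\theta\in\mathbb R^d$, let $Y_s=s\theta+B_s$, where $B$ is a standard Brownian motion. Write $\bar\theta_s$ and $\Sigma_s$ for the posterior mean and covariance at time $s$. We use two known identities:
$$\mathrm{KL}\big(\mathrm{law}(Y_s)\,\|\,\mathrm{law}(B_s)\big)=\frac12\int_0^s\mathbf E\|\bar\theta_r\|^2\,dr,\qquad\frac{d}{ds}\mathbf E\|\bar\theta_s\|^2=\mathbf E\operatorname{tr}\Sigma_s^2 .\tag{5}$$
The first is the I-MMSE formula (Guo et al., 2005). The second is the formula for the derivative of the minimum mean squared error (Payaró and Palomar, 2009).

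**Theorem 4.1.** *Let $\theta_1,\dots,\theta_M\in\mathbb R^d$ and $u_1,\dots,u_M\in\mathbb R$. Suppose that every probability vector $w$ satisfies*
$$\sum_{j,l}w_jw_l\,e^{T\langle\theta_j,\theta_l\rangle-u_j-u_l}\ge1.\tag{6}$$
*Then there is a function $S:\mathbb R^d\to[0,\infty)$ such that*
$$\mathbf E\,S\big(W/\sqrt{2T}\big)=1\qquad\text{and}\qquad\mathbf E\log S\big(\theta_j+W/\sqrt{2T}\big)\ge2u_j\quad\text{for all }j.\tag{7}$$
*Consequently, for every prior $\mu$ on $\{1,\dots,M\}$,*
$$\frac1{2T}\int_0^{2T}\mathbf E\|\bar\theta_s\|^2\,ds\ \ge\ \frac2T\sum_j\mu_ju_j .\tag{8}$$

**Proof.** Let $\Gamma$ be the matrix of the quadratic form in (6). Let $w$ minimize this form over the simplex, with minimum $\gamma\ge1$. First-order optimality gives $(\Gamma w)_j\ge\gamma$ for all $j$. Define the entire function
$$G(z)=\gamma^{-1/2}\sum_lw_l\,e^{T\langle\theta_l,z\rangle-u_l},\qquad z\in\mathbb C^d .$$
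By (4), $\mathbf E|G(\xi)|^2=1$. Moreover,
$$G(\theta_j)=\gamma^{-1/2}e^{u_j}(\Gamma w)_j\ge e^{u_j}.$$

For fixed $\xi$, the function $\zeta\mapsto G(\theta_j+\zeta\xi)$ is entire on $\mathbb C$. By Jensen's formula,
$$\frac1{2\pi}\int_0^{2\pi}\log\big|G(\theta_j+e^{i\phi}\xi)\big|\,d\phi\ \ge\ \log|G(\theta_j)|\ \ge\ u_j .$$
The law of $\xi$ is invariant under multiplication by $e^{i\phi}$. Since $\log|G(z)|\le c(1+\|z\|)$ for a constant $c$, we may apply Fubini's theorem and obtain $\mathbf E\log|G(\theta_j+\xi)|\ge u_j$. Now set
$$S(x)=\mathbf E\,\big|G\big(x+iW'/\sqrt{2T}\big)\big|^2 .$$
The first part of (7) is the identity $\mathbf E|G(\xi)|^2=1$. The second follows from concavity of the logarithm.

Finally, given $\theta$, the vector $Y_{2T}/(2T)$ has the law of $\theta+W/\sqrt{2T}$. By the Donsker–Varadhan inequality and (7), the divergence in (5) at $s=2T$ is at least $2\sum_j\mu_ju_j$. This is (8). ∎

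### 4.2 A Consequence for Signal Detection

Let $\Theta$ be any subset of a separable Hilbert space, and observe $dY_s=\theta\,ds+dB_s$ up to time $T$. Let $\mathrm{err}_T$ be the minimax sum of error probabilities for testing $\theta=0$ against $\theta\in\Theta$. Put
$$\beta_T=\sup_\mu\Big(\mathbf E_{\theta,\theta'\sim\mu}\,e^{T\langle\theta,\theta'\rangle}\Big)^{-1/2}.$$
The usual second moment bound is $\mathrm{err}_T\ge\beta_T^2/2$. It has the following converse.

**Corollary 4.2.** *For every $\Theta$ and $T>0$, $\ \mathrm{err}_{4T}\le2\beta_T$.*

**Proof.** The null distribution dominates all alternatives, and the set of tests is weak-* compact. It therefore suffices to find, for each finite subset of $\Theta$, a test with both errors at most $\beta_T$. We work in the span of that subset.

Apply Theorem 4.1 with $u_j=-\log\beta_T$. The observation is equivalent to $X=\theta+W/\sqrt{4T}$. Let $\tilde S(x)=\mathbf E\,S(x+W'/\sqrt{4T})$, so that $\mathbf E_0\tilde S(X)=1$.

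Borell's (1982) reverse hypercontractive inequality, with exponents $0$ and $-1$, states that for $h\ge0$,
$$\mathbf E_W\Big[\big(\mathbf E_{W'}\,h\big((W+W')/\sqrt2\big)\big)^{-1}\Big]\le e^{-\mathbf E\log h(W)}.$$
With $h(w)=S(\theta_j+w/\sqrt{2T})$, it gives $\mathbf E_{\theta_j}[1/\tilde S(X)]\le\beta_T^2$. Reject the null when $\tilde S(X)\ge1/\beta_T$. Markov's inequality bounds each error by $\beta_T$. ∎

### 4.3 From White Noise to Independent Observations

We next transfer (8) to ordinary samples. No smoothness of the densities is needed, because we compare only second moments of posterior means.

**Proposition 4.3.** *Let $P_1,\dots,P_M$ and $Q$ satisfy $p_j\le Aq$. Suppose that every probability vector $w$ satisfies*
$$\sum_{j,l}w_jw_l\,\rho_Q(P_j,P_l)^n\,e^{-u_j-u_l}\ge1 .$$
*Then, for every prior $\mu$ and $m=\lceil6An\rceil$,*
$$\mathbf E\,\chi^2(\bar P_m\|Q)\ \ge\ \frac2n\sum_j\mu_ju_j-e^{-n}.$$

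**Proof.** Put $\theta_j=p_j/q-1\in L^2(Q)$, and identify the span of these functions with $\mathbb R^d$. Since
$$0\le\rho_Q(P_j,P_l)=1+\langle\theta_j,\theta_l\rangle\le e^{\langle\theta_j,\theta_l\rangle},$$
condition (6) holds with $T=n$.

Draw $j\sim\mu$. Given $j$, observe independently the Gaussian process $Y$ up to time $s$ and a sample from $P_j$ whose size is Poisson with mean $t$. Let $\bar\theta$, $\Sigma$ and $\mathrm{Cov}$ refer to the posterior given both observations. Put $\psi(s,t)=\mathbf E\|\bar\theta\|^2$. This function is nondecreasing in $s$, so (8) gives
$$\psi(2n,0)\ge\frac2n\sum_j\mu_ju_j .\tag{9}$$

By (5), applied conditionally on the sample, $\partial_s\psi=\mathbf E\operatorname{tr}\Sigma^2$. To compute $\partial_t\psi$, note that new observations arrive at rate one. A new observation $z$ has predictive $Q$-density $1+\bar\theta(z)\le A$. By Bayes' rule, it changes $\bar\theta$ by
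$$\frac{\mathrm{Cov}(\theta,\theta(z))}{1+\bar\theta(z)}.$$
This increment has mean zero, so
$$\partial_t\psi=\mathbf E\int\frac{\|\mathrm{Cov}(\theta,\theta(z))\|^2}{1+\bar\theta(z)}\,dQ(z)\ \ge\ \frac1A\,\mathbf E\int\|\mathrm{Cov}(\theta,\theta(z))\|^2\,dQ(z)=\frac1A\,\mathbf E\operatorname{tr}\Sigma^2 .$$
Here $0/0=0$. The last equality follows by expanding $\theta(z)$ in an orthonormal basis of the span.

Both partial derivatives are continuous, because the prior is finite and the posterior moments are bounded. Hence $r\mapsto\psi(2n-r,Ar)$ is nondecreasing on $[0,2n]$, and
$$\psi(0,2An)\ge\psi(2n,0).\tag{10}$$

It remains to fix the sample size. When $s=0$, $\|\bar\theta\|^2$ equals the $\chi^2$-divergence of the posterior mean from $Q$. The sequence $k\mapsto\mathbf E\chi^2(\bar P_k\|Q)$ is nondecreasing and bounded by $A$. For $N$ Poisson with mean $2An$, it follows that
$$\psi(0,2An)\le\mathbf E\,\chi^2(\bar P_m\|Q)+A\Pr(N>m).$$
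Chernoff's bound gives $A\Pr(N>m)\le Ae^{2An(e-1)-6An}\le e^{-n}$. Combining this with (9) and (10) completes the proof. ∎

## 5. The Pair Condition Implies Fast Rates

We apply Proposition 4.3 with $Q$ equal to the current Bayes predictive distribution. As long as its excess risk exceeds $\varepsilon$, the next $m$ observations must move it. Strong properness converts this movement into a reduction of risk.

**Proof of Theorem 2.4(b).** Fix a prior $\mu$ and condition on the first $t$ observations. Let $\mu_t$ be the posterior and let $Q=\bar P_t$. By the pair condition, Proposition 4.3 applies on the support of $\mu$ with
$$u_j=\eta n\big(\Delta(P_j,Q)-\varepsilon_n(\eta)\big).$$
Use it with the prior $\mu_t$, and note that $\mathbf E_{\mu_t}\Delta(P,Q)=R(Q,f_Q)-\mathbf E_{\mu_t}b(P)$. Averaging over the first $t$ observations gives
$$\mathbf E\,\chi^2(\bar P_{t+m}\|\bar P_t)\ \ge\ 2\eta\big(\mathcal E_\mu(t)-\varepsilon_n(\eta)\big)-e^{-n}\ \ge\ 2\eta\big(\mathcal E_\mu(t)-\varepsilon\big).\tag{11}$$

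To prove (2), take densities with respect to some $P_0\in\mathcal P$, so that they lie in $[1/A,A]$. The densities $\bar p_t$ form a martingale in $L^2(P_0)$. Its increments are orthogonal, so
$$\sum_{l=0}^{k-1}\mathbf E\,\chi^2(\bar P_{(l+1)m}\|\bar P_{lm})\le A\sum_{l=0}^{k-1}\mathbf E\|\bar p_{(l+1)m}-\bar p_{lm}\|^2\le A\,\mathbf E\|\bar p_{km}\|^2\le A^2 .$$
By (11) and monotonicity of $\mathcal E_\mu$, the left side is at least $2\eta k(\mathcal E_\mu(km)-\varepsilon)$. Lemma 2.5 now gives (2).

To prove (3), condition again on the first $t$ observations. The conditional mean of $\bar P_{t+m}$ is $Q$. Assumption C therefore gives, with conditional expectations,
$$R(Q,f_Q)-\mathbf E\,R(\bar P_{t+m},f_{\bar P_{t+m}})=\mathbf E\big[R(\bar P_{t+m},f_Q)-R(\bar P_{t+m},f_{\bar P_{t+m}})\big]\ge\kappa\,\mathbf E\,\chi^2(\bar P_{t+m}\|Q).$$
Averaging and using (11), we obtain
$$\mathcal E_\mu(t)-\mathcal E_\mu(t+m)\ge2\eta\kappa\big(\mathcal E_\mu(t)-\varepsilon\big).$$
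Since $\mathcal E_\mu$ is nonincreasing and $1-x\le e^{-x}$, it follows that
$$\big(\mathcal E_\mu(t+m)-\varepsilon\big)_+\le e^{-2\eta\kappa}\big(\mathcal E_\mu(t)-\varepsilon\big)_+ .$$
Iterate $k$ times and take the supremum over $\mu$. ∎

**Proof of Theorem 2.3.** Statement 1 implies statement 3 by Theorem 2.4(a), regularity of $r_n$ and finiteness of $V_0$. Statement 3 clearly implies statement 2.

Assume statement 2. A regular rate decays at most polynomially, so there is $C'>0$ with $\varepsilon_n(\eta)+e^{-n}/(2\eta)\le C'r_n$ for all $n$. Let $L=2^h$ and $k=\lfloor(L-1)/(7A)\rfloor$. Choose $h$ so large that $k\ge1$ and $D^he^{-2\eta\kappa k}\le1/2$. Since $m\le7An$, we have $n+km\le Ln$. Inequality (3) with $t=n$ and $\varepsilon=C'r_n$ gives
$$V_{Ln}\le C'r_n+e^{-2\eta\kappa k}(V_n)_+ .$$
Because $r_n\le D^hr_{Ln}$, the ratios $x_l=(V_{L^l})_+/r_{L^l}$ satisfy $x_{l+1}\le C'D^h+x_l/2$. They are therefore bounded. Monotonicity of $V_n$ and regularity of $r_n$ extend the bound to all $n$. ∎

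**Remark 5.1 (arbitrary bounded losses).** Without B and C, the pair condition still determines sample complexity up to a factor $O(A^3/\epsilon^2)$ and a constant factor in the accuracy. Suppose that $|\ell_{f_Q}|\le1$ and $0<\epsilon<1$. By Hoeffding's lemma, B holds with $\eta_0=\epsilon$ up to $2\epsilon$. So $V_n\le\epsilon$ implies $\varepsilon_{2n}(\epsilon/4)\le3\epsilon$. Conversely, if $\varepsilon_n(\epsilon/4)\le3\epsilon$ and $n\ge\log(2/\epsilon^2)$, then (2) gives $V_N\le5\epsilon$ for $N=\lceil2A^2/\epsilon^2\rceil\lceil6An\rceil$.

## 6. Online Learning: Sharp Constants for Squared Loss

For squared loss in white noise, the candidate $Q$ can be removed from the condition and the constants become sharp. Let $\Theta$ be a bounded subset of a separable Hilbert space and let $b:\Theta\to[0,\infty)$ be arbitrary. The case of a model $\mathcal F$ is $b(\theta)=\inf_{f\in\mathcal F}\|f-\theta\|^2$.

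The learner observes $dY_t=\theta\,dt+dB_t$ and makes adapted predictions $\hat\theta_t$. Define the minimax average regret and its two-point counterpart by
$$\mathrm{Reg}_T=\inf_{\hat\theta}\sup_{\theta\in\Theta}\Big\{\frac1T\int_0^T\mathbf E_\theta\|\hat\theta_t-\theta\|^2dt-b(\theta)\Big\},$$
$$C_T=-\frac1T\log\inf_\mu\mathbf E_{\theta,\theta'\sim\mu}\exp\Big\{\frac T2\big(b(\theta)+b(\theta')-\|\theta-\theta'\|^2\big)\Big\}.$$

**Theorem 6.1.** *For all $\Theta$, $b$ and $T>0$,*
$$\mathrm{Reg}_{2T}\le C_T\le\mathrm{Reg}_T .$$

The second inequality rests on a constraint that every risk function obeys.

**Lemma 6.2.** *Let $r(\theta)$ be the squared error risk of an estimator based on the observations up to time $t>0$. For every finite set of parameters on which $r$ is finite, and all weights $w_\theta\ge0$,*
$$\sum_{\theta,\theta'}w_\theta w_{\theta'}\,e^{-t\|\theta-\theta'\|^2/2}\,\big(r(\theta)+r(\theta')-\|\theta-\theta'\|^2\big)\ge0 .$$

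**Proof.** By scaling, assume $t=1$. By projection and sufficiency, we may work in the span $\mathbb R^d$ of the parameters and assume that the estimator is a function of $\theta+W$. The last factor in the sum is additive over coordinates. So consider one coordinate $\tau_\theta$ of $\theta$, estimated by $X_\theta=\phi(\theta+W)$.

Linear combinations of exponentials are dense in $L^2$ of a finite Gaussian mixture. We may therefore take a finite sum $\phi(y)=\sum_ac_ae^{\langle a,y\rangle-\|a\|^2/2}$. Using the same $W$ for all parameters,
$$\mathbf EX_\theta=\sum_ac_ae^{\langle a,\theta\rangle},\qquad\mathbf EX_\theta X_{\theta'}=\sum_{a,a'}c_ac_{a'}\,e^{\langle a',\theta\rangle+\langle a,\theta'\rangle+\langle a,a'\rangle}.$$

By (4), there are vectors $\mathbf e_a$ in a Hilbert space with $\langle\mathbf e_a,\mathbf e_{a'}\rangle=e^{\langle a,a'\rangle}$. Put
$$v_\theta=e^{-\|\theta\|^2/2}\Big(\sum_ac_a\mathbf e_{\theta+a}-\tau_\theta\mathbf e_\theta\Big).$$
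Expanding the inner product gives
$$\langle v_\theta,v_{\theta'}\rangle=e^{-\|\theta-\theta'\|^2/2}\Big(\mathbf EX_\theta X_{\theta'}-\tau_\theta\mathbf EX_\theta-\tau_{\theta'}\mathbf EX_{\theta'}+\tau_\theta\tau_{\theta'}\Big).$$
Since $2X_\theta X_{\theta'}\le X_\theta^2+X_{\theta'}^2$, the expression in parentheses is at most
$$\tfrac12\Big(\mathbf E(X_\theta-\tau_\theta)^2+\mathbf E(X_{\theta'}-\tau_{\theta'})^2-(\tau_\theta-\tau_{\theta'})^2\Big).$$
The lemma follows from $\|\sum_\theta w_\theta v_\theta\|^2\ge0$ by summing over coordinates. ∎

**Proof of Theorem 6.1.** By the definition of $C_T$, condition (6) holds on every finite subset of $\Theta$ with
$$u(\theta)=\tfrac T2\big(\|\theta\|^2-b(\theta)-C_T\big).$$
Since $\mathbf E\|\bar\theta_t-\theta\|^2=\mathbf E\|\theta\|^2-\mathbf E\|\bar\theta_t\|^2$, inequality (8) says that every prior satisfies
$$\frac1{2T}\int_0^{2T}\mathbf E\|\bar\theta_t-\theta\|^2dt-\mathbf E\,b(\theta)\le C_T .$$
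The minimax identity in Appendix A gives $\mathrm{Reg}_{2T}\le C_T$.

Conversely, take a strategy with risks $r_t(\theta)$ and worst-case average regret $v<\infty$. Put $U_t(\theta)=\int_0^tr_s(\theta)\,ds$. For a prior $\mu$, define
$$\Xi(t)=\mathbf E_{\theta,\theta'\sim\mu}\exp\Big\{\tfrac12\big(U_t(\theta)+U_t(\theta')-t\|\theta-\theta'\|^2\big)\Big\}.$$
This function is absolutely continuous and $\Xi(0)=1$. Lemma 6.2, with $w_\theta=\mu(\theta)e^{U_t(\theta)/2}$, shows that $\Xi'\ge0$ almost everywhere. Hence $\Xi(T)\ge1$. As $U_T\le T(b+v)$ and $\mu$ was arbitrary, $C_T\le v$. ∎

Neither horizon can be improved. Take $\Theta=\{-1,1\}$ and $b=0$, so that $C_T=1-T^{-1}\log\cosh T$. As $T\to0$, both $C_T$ and $\mathrm{Reg}_T$ equal $1-T/2+O(T^2)$. As $T\to\infty$, both $C_T$ and $\mathrm{Reg}_{2T}$ are asymptotic to $(\log2)/T$.

**Example 6.3 (well-specified models).** Let $b=0$, and let $N(\epsilon)$ be the size of a maximal $\epsilon$-separated subset of $\Theta$. The uniform prior on this subset gives the lower bound below. For the upper bound, partition $\Theta$ into $N(\epsilon)$ cells of diameter at most $2\epsilon$. Two independent draws share a cell with probability at least $1/N(\epsilon)$. Thus
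$$\min\{\log N(\epsilon),\,T\epsilon^2/2\}-\log2\ \le\ TC_T\ \le\ \log N(\epsilon)+2T\epsilon^2 .$$
So Theorem 6.1 recovers the classical entropy equation $\log N(\epsilon)\asymp T\epsilon^2$.

## 7. Entropy Does Not Determine Misspecified Rates

The first example uses the sufficiency of the two-point formula to establish bounded regret without constructing a learner.

**Example 7.1 (bounded versus square-root regret).** For $d=2^8,2^9,\dots$, let $\Theta_d$ be a set of $2^d$ unit vectors, with different levels $d$ lying in orthogonal subspaces. Put
$$\Theta=\bigcup_d\Theta_d,\qquad\mathcal F=\bigcup_dd^{-1/2}\Theta_d .$$
We compare two cases: $\Theta_d$ is a cube $\{\pm d^{-1/2}\}^d$, or $\Theta_d$ is orthonormal. In both, $\mathcal F$ has entropy of order $\epsilon^{-2}$.

On level $d$ we have $\|\theta\|^2-b(\theta)=\gamma_d:=2d^{-1/2}-d^{-1}$. By convexity and symmetry, the uniform prior minimizes $\mathbf Ee^{T\langle\theta,\theta'\rangle}$ on $\Theta_d$. Call the minimum $M_d$ and put $a_d=e^{-T\gamma_d/2}$. Writing $w_d$ for the prior mass of level $d$,
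$$e^{-TC_T}=\inf_w\Big\{\Big(\sum_dw_da_d\Big)^2+\sum_dw_d^2a_d^2(M_d-1)\Big\}.\tag{12}$$

In the orthonormal case, $M_d\le1+2^{-d}e^T$. For $T\ge128$, put all mass on a level $d\in[2T,4T]$. Then $M_d\le2$, so the cumulative regret satisfies $T\,\mathrm{Reg}_T\ge TC_T\ge\sqrt T/2-1$.

For cubes, $M_d=\cosh(T/d)^d$. Let $x_d=T/\sqrt d$, so that $a_d\ge e^{-x_d}$. Since $\log\cosh x\ge\frac13\min\{x^2,x\}$, levels with $x_d\ge12$ have $\log M_d\ge4x_d$. On these levels $a_d^2(M_d-1)\ge\frac12e^{2x_d}$, and the numbers $2e^{-2x_d}$ sum to less than one.

Let $\omega$ be the total mass of these levels. By Cauchy–Schwarz, the second term in (12) is at least $\omega^2$. The remaining levels make the first term at least $e^{-24}(1-\omega)^2$. Hence $TC_T\le25$. By Theorem 6.1, the minimax cumulative regret is at most $50$ at every horizon.

The second example keeps $\mathcal P$ fixed and convex, and changes only the model.

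**Example 7.2 (agnostic regression).** In Example 2.1(ii), let $\nu$ be uniform on $[0,1]$ and let $\Theta$ contain all measurable functions bounded by $1/2$. Write $f_1,f_2,\dots$ for the coefficients of $f$ in the Haar basis $\varphi_1,\varphi_2,\dots$. For $0<s<1/2$, consider
$$\mathcal F_1=\Big\{f:\sum_jj^{2s}f_j^2\le1\Big\},\qquad\mathcal F_2=\Big\{\tfrac12d^{-s}h_{d,l}:\ d=1,2,4,\dots,\ 1\le l\le2^d\Big\},$$
where the $h_{d,l}$ are distinct Rademacher functions. Both models have $L^2(\nu)$-entropy of order $\epsilon^{-1/s}$. We claim that
$$V_n(\mathcal F_1)\asymp\begin{cases}n^{-2s/(2s+1)},&s>1/4,\\ n^{-s/(1-s)},&s<1/4,\end{cases}\qquad\qquad V_n(\mathcal F_2)\gtrsim n^{-s}.$$
So $\mathcal F_2$ is polynomially harder than $\mathcal F_1$. For $\mathcal F_1$ and $s>1/4$, misspecification does not change the rate. The exponent $s/(1-s)$ also occurs in a lower bound of Rakhlin et al. (2017).

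*Lower bounds.* Apply Theorem 2.4(a) with $\eta=1/8$, taking $Q$ to have regression function zero. Then $\rho_Q=1+\langle\theta,\theta'\rangle$. Let $d$ be a power of two and put $a=d^{-s}/2$.

For $\mathcal F_1$, let $\sigma$ have independent random signs on $d$ equal intervals, and let $\theta=\delta\sigma$ with $\delta\le1/2$. Since $a\sigma\in\mathcal F_1$, we have $\Delta\ge2\delta a-a^2$. Also $\mathbf E\rho_Q^n\le\cosh(n\delta^2/d)^d\le e^{n^2\delta^4/(2d)}$. Therefore
$$\varepsilon_n(1/8)\ge2\delta a-a^2-2n\delta^4/d .$$
For the first rate, take $\delta=a$ and $d$ of order $n^{1/(2s+1)}$. For the second, take $\delta=1/2$ and $d$ of order $n^{1/(1-s)}$. In each case the constant in $d$ is chosen large enough.

For $\mathcal F_2$, take $d\in[n,2n)$ and let $\theta$ be uniform on $\{h_{d,l}/2\}_l$. Then $\Delta\ge a/2$ and $\mathbf E\rho_Q^n\le1+2^{-d}(5/4)^n\le2$. Hence $\varepsilon_n(1/8)\ge a/2-4(\log2)/n$.

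*Upper bound for $\mathcal F_1$.* The estimates $\hat\theta_j=n^{-1}\sum_tY_t\varphi_j(X_t)$ are unbiased and have variance at most $1/n$. Predict with $\sum_{j\le J}\lambda_j\hat\theta_j\varphi_j$, where $\lambda_j=(1+\beta j^{2s})^{-1}$. For $0<\lambda\le1$ and real $x,y$,
$$(1-\lambda)^2x^2\le(x-y)^2+(1/\lambda-1)y^2 .$$
Apply this to the coefficients of $\theta$ and $f\in\mathcal F_1$ for $j\le J$. The remaining coefficients contribute at most $2\sum_{j>J}\theta_jf_j\le J^{-s}$. The excess risk is therefore at most
$$\beta+J^{-s}+\frac1n\sum_{j\le J}\lambda_j^2 .$$
For $s>1/4$, the sum is $O(\beta^{-1/(2s)})$, and we take $\beta=n^{-2s/(2s+1)}$ with $J$ large. For $s<1/4$, it is $O(\beta^{-2}J^{1-4s})$, and we take $J\asymp n^{1/(1-s)}$ and $\beta=J^{-s}$. This proves the claim.

## 8. Discussion and Open Problems

For the decision problems of Theorem 2.3, a rate is attainable exactly when every candidate whose excess risk exceeds that rate can be refuted by a second moment calculation. The central condition turns a learner into a refutation. Subharmonicity and strong properness turn refutations back into a learner.

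The exact characterization has three limitations.

First, Assumption C requires every change in the distribution to matter for the loss. It excludes the $0/1$-loss, and regression with an unknown design distribution. For these we have only the polynomial equivalence of Remark 5.1. An exact result appears to require a version of Theorem 4.1 for composite null hypotheses. The proof of Lemma 6.2 works for any real functional $\tau_\theta$, so it supplies a candidate lower bound. We do not know whether that bound is always tight.

Second, our constants depend on the ratio bound $A$. Without such a bound, the $\chi^2$-divergence can be much larger than the Kullback–Leibler divergence even for a single pair of distributions. Some truncation of $\rho_Q$ would then be needed.

Third, the learners are improper, their guarantees hold in expectation, and they are obtained from a minimax theorem. The statistic in Theorem 4.1 is explicit once a convex quadratic program has been solved. It would be useful to turn it into a practical learning algorithm.

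## Appendix A. Minimax Identities

We use the following form of the minimax theorem (Fan, 1953). Let $K$ be a compact convex set and $\mathcal M$ a convex set. If a real function on $K\times\mathcal M$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_K\sup_{\mathcal M}=\sup_{\mathcal M}\min_K$.

**Proof of Lemma 2.5.** No learner has smaller average risk than the Bayes risk, so $V_n\ge\sup_\mu\mathcal E_\mu(n)$.

For the converse, take densities with respect to some $P_0\in\mathcal P$. Consider measurable learners $\hat f$ that take finitely many values, all of them Bayes acts. Let $K_0\subset L^2(P_0^{n+1})$ be the convex hull of the functions
$$(z_1,\dots,z_n,z)\mapsto\ell_{\hat f(z_1,\dots,z_n)}(z).$$
Its elements represent randomized learners. Its norm closure $K$ is bounded and convex, hence weakly compact. The payoff
$$(L,\mu)\mapsto\mathbf E_\mu\big[\langle L,p^{\otimes(n+1)}\rangle-b(P)\big]$$
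is affine in each argument and weakly continuous in $L$.

For fixed $\mu$, its minimum over $K$ is $\mathcal E_\mu(n)$. Indeed, the risk vectors of Bayes acts on the support of $\mu$ form a bounded subset of a finite-dimensional space. Finitely many Bayes acts therefore approximate all of them to any accuracy.

The minimax theorem gives $L\in K$ whose payoff is at most $\sup_\mu\mathcal E_\mu(n)$ for every $P$. The densities $p^{\otimes(n+1)}$ are uniformly bounded. Approximating $L$ in norm by elements of $K_0$ therefore approximates its payoff uniformly over $\mathcal P$. ∎

**The white noise model.** Projecting predictions onto the closed convex hull of $\Theta$ cannot increase their risk. Progressively measurable strategies with values in this hull form a closed, bounded, convex subset of the Hilbert-valued space $L^2(P_0\otimes dt)$, where $P_0$ is the law of the noise. This set is weakly compact.

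Each $P_\theta$ is absolutely continuous with respect to $P_0$. By bounded convergence, the integrated risk at $\theta$ is norm-continuous on this set. It is also convex, and hence weakly lower semicontinuous. The minimax theorem shows that $\mathrm{Reg}_T$ is the supremum of the Bayes average regrets over finitely supported priors.
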